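# How far can approximate conditional inference for dynamic panel logit models be improved? Sharp bounds for last-period effects near the static model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the bias of the approximate conditional estimator of Bartolucci & Nigro (2007) can be removed when the model contains a last-period effect, as it does with time dummies. There are $n$ subjects and $T$ occasions, the covariates and parameters are bounded, and the unobserved heterogeneity is non-degenerate. We construct an example in which state dependence $\gamma$ and heterogeneity together imitate a last-period effect of order $|\gamma|^{T-1}$. For every $T\ge2$, it follows that an estimator which concentrates around its limit at a uniform $\sqrt n$ rate has worst-case bias at least of order $|\gamma|^{T-1}$ as $\gamma\to0$. It also follows that no estimator has maximum risk of smaller order than $n^{-(T-1)/(2T)}$, even if $\gamma$ is known. We then show that both orders are attained when $T\ge4$ and $\gamma$ lies in a sufficiently small fixed neighbourhood of 0. In that setting, uniform $\sqrt n$-consistency is possible exactly when the usual rank condition on the covariates survives the deletion of the last occasion.

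## 1 Introduction

A basic difficulty in the analysis of binary panel data is that state dependence and unobserved heterogeneity have similar effects on the responses. In the static logit model, the heterogeneity is removed by conditioning on the total score. Once the lagged response enters the model, the total score is no longer sufficient.

Bartolucci & Nigro (2007) restored sufficiency by expanding the likelihood to the first order in the state dependence parameter $\gamma$; see also Bartolucci & Nigro (2012). Unlike the estimator of Honoré & Kyriazidou (2000), their estimator accommodates time dummies. It is $\sqrt n$-consistent under the approximating model, but biased under the true one. One may ask whether a better approximation could make this bias of arbitrarily high order in $\gamma$.

Later work suggests that the bias can be removed altogether. Exact moment conditions free of the heterogeneity were found by Kitazawa (2022) and Honoré & Weidner (2025), and were studied further by Kruiniger (2020), Dano (2023) and Dobronyi et al. (2026). For time dummies, Hahn (2001) had ruled out $\sqrt n$ estimation with $T=3$ and a single initial state. With $T\ge4$, however, Kitazawa (2026) obtains $\sqrt n$-consistent estimators under rank conditions. These positive results concern a fixed parameter value.

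In this paper, we show that the obstacle persists for every $T$, and we find its size. Suppose that some coefficient can be learned only from the last occasion. Under the assumptions of Section 2.1, the worst-case error of any estimator at state dependence $\gamma$ is at least a constant times
$$
\rho_n(\gamma)=\frac1{\sqrt n}+\min\left\{|\gamma|^{T-1},\ \frac1{|\gamma|\sqrt n}\right\},\tag{1}
$$
where $\rho_n(0)=n^{-1/2}$. For $T\ge4$ and $|\gamma|$ below a fixed constant, a single estimator attains (1). The largest value of (1) is of order $n^{-(T-1)/(2T)}$. In the same setting, the order of the bias can be raised from 1 to $T-1$, and no further, without giving up uniform $\sqrt n$ concentration. To our knowledge, neither bound was previously known.

Section 2 sets out the model and recalls the approximate conditional approach. The example and the lower bounds are in Section 3, and the matching estimators are in Section 4. Section 5 lists the cases left open and Section 6 concludes. Proofs are collected in the Appendix.

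## 2 Dynamic logit models with terminal effects

We begin with the assumptions and then explain the special role of the last occasion.

### 2.1 Basic assumptions

We observe $n$ independent copies of $(X,y_0,y)$, where $X=(x_1,\ldots,x_T)$ contains the covariates, $y_0$ is the initial response and $y\in\{0,1\}^T$. Let $d_t=x_t-x_1$, $D=(d_2,\ldots,d_T)$ and $\delta_t=d_t'\beta$, with $x_1'\beta$ absorbed in the individual effect $\alpha$. The model is
$$
p(y\mid\alpha,X,y_0)=\prod_{t=1}^T\frac{\exp[y_t(\alpha+\delta_t+\gamma y_{t-1})]}{1+\exp(\alpha+\delta_t+\gamma y_{t-1})}.\tag{2}
$$
We write $y_+=\sum_ty_t$, $y_\times=\sum_ty_{t-1}y_t$ and $\theta=(\beta',\gamma)'$. For given $y_0$, we denote by $P_{\delta,\gamma,F}$ the vector of the probabilities (2) integrated over $\alpha\sim F$.

The following assumptions are maintained throughout.

* **(A1)** The distribution of $(X,y_0)$ is fixed, $D$ is bounded and $E(DD')$ is nonsingular.
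* **(A2)** $\theta\in\Theta=\{\|\beta\|\le K,\ |\gamma|\le r\}$, with $K>0$ and $0<r\le1$.
* **(A3)** The distribution of $\alpha$ given $(X,y_0)$ belongs to $\mathcal F$. This is the class of distributions with mass at least $\kappa\in(0,1/3)$ on each of three fixed disjoint compact intervals of positive length.

The rank condition in (A1) is that of Theorem 2 of Bartolucci & Nigro (2007). Assumption (A3) allows $\alpha$ to be unbounded and otherwise to depend arbitrarily on $(X,y_0)$.

Let $\mathcal P_\gamma$ be the set of specifications satisfying these assumptions with a given $\gamma$. The letters $c$ and $C$ denote positive constants that depend only on $T$ and the quantities fixed in (A1)–(A3).

We say that there is a *terminal effect* if some unit vector $\beta^\circ$ satisfies
$$
d_t'\beta^\circ=0\quad\text{almost surely, for every }t<T.
$$
Equivalently, the rank condition fails once the last occasion is deleted. This happens whenever there is a full set of time dummies, whatever the other covariates. It also happens when a treatment is introduced, for some or all subjects, at the last occasion.

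### 2.2 Approximate conditional inference

When $\beta=0$, model (2) gives
$$
p(y\mid\alpha,y_0,y_+)\propto\exp[\gamma y_\times+\ell(\alpha)y_T],\qquad \ell(\alpha)=\log\frac{1+e^{\alpha+\gamma}}{1+e^\alpha}.
$$
Thus it is $(y_+,y_T)$ that is sufficient for $\alpha$ (Cox, 1958; Chamberlain, 1985). The basic approximation of Bartolucci & Nigro replaces $\ell(\alpha)$ by $0.5\gamma$, and the error of this replacement acts as a last-period dummy.

For instance, let $T\ge3$ and let that dummy be the only covariate. If all subjects had the same $\alpha$, its estimated coefficient would converge to $\ell(\alpha)-0.5\gamma$ instead of 0. This bias is of first order in $\gamma$ unless $\alpha=0$.

To cover every refinement of the approach, we retain only one property expected of a pseudo-likelihood estimator. An estimator $\hat\beta$ is *stable* if there are a map $\beta^*(\cdot)$ and constants $M,n_0$ such that
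$$
P^n\{\|\hat\beta-\beta^*(P)\|>M/\sqrt n\}\le1/4
$$
for all $n\ge n_0$ and every distribution $P$ of the data allowed by the model. Its *asymptotic bias* is $\beta^*(P)-\beta$. The same definitions apply to estimators of $\theta$.

## 3 Limits to the approximation

In this section, we construct the example and derive the two lower bounds from it.

### 3.1 Heterogeneity that imitates a terminal effect

Let $e_T=(0,\ldots,0,1)'$. Adding $\xi$ to the last index changes the response probabilities by an amount of order $|\xi|$. The following Theorem shows that all but a fraction $O(|\gamma|)$ of this change can be reproduced by altering the heterogeneity instead.

**Theorem 1.** *Let $T\ge2$. There are $c>0$ and $F_0\in\mathcal F$ with the following property. For each $y_0$, each $0<|\gamma|\le1$ and each $|\xi|\le c|\gamma|^{T-1}$, there is $F_1\in\mathcal F$, depending continuously on $\xi$, such that*
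$$
\left|\log\frac{P_{\xi e_T,\gamma,F_0}(y)}{P_{0,\gamma,F_1}(y)}\right|\le\frac{|\gamma\xi|}2\qquad\text{for every }y.
$$

The reason is that, for $\gamma\neq0$, the heterogeneity can move the distribution of $(y_+,y_T)$ in every direction by at least $c|\gamma|^{T-1}$. Conditionally on this statistic, the last dummy matters only through its interaction with $\gamma$.

### 3.2 Lower bounds

**Theorem 2.** *Assume (A1)–(A3), $T\ge2$ and the presence of a terminal effect. There is $c>0$, not depending on the estimator, such that:*

* *(Risk) For every $n$, every $|\gamma|\le r$ and every estimator, even one that uses the true value of $\gamma$,*
$$\sup_{\mathcal P_\gamma}E\|\hat\beta-\beta\|\ge c\,\rho_n(\gamma).$$
* *(Bias) For every stable estimator and all sufficiently small $|\gamma|$,*
$$\sup_{\mathcal P_\gamma}\|\beta^*(P)-\beta\|\ge c\,|\gamma|^{T-1}.$$

Taking $|\gamma|=n^{-1/(2T)}$ shows that the maximum risk over $\Theta$ is at least $c\,n^{-(T-1)/(2T)}$ for large $n$. This is $n^{-1/3}$ for $T=3$ and $n^{-3/7}$ for $T=7$.

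The proof compares $\beta=0$ with nearby values. The difficulty therefore arises at the hypothesis of no time effects or no treatment effect, which is also the value of $\beta$ at which the basic approximation is taken.

## 4 Attaining the bounds

We first give an explicit estimating function whose error is of order $|\gamma|^{T-1}$, and then treat general covariates.

### 4.1 An approximation of optimal order

Define
$$
m_\delta(y)=\left[(1-y_{T-1})y_Te^{-\delta_T}-y_{T-1}(1-y_T)e^{-\delta_{T-1}}\right]\exp\Big\{\sum_{t=1}^{T-2}y_t(\delta_{t+2}-\delta_t)\Big\}.
$$
The first factor is the static conditional logit equation for the last two occasions. The second weights it by the earlier responses. Neither involves $\gamma$.

**Theorem 3.** *Under model (2), for $T\ge2$, bounded $\delta$ and $|\gamma|\le1$, we have $|E[m_\delta(y)\mid\alpha,X,y_0]|\le C|\gamma|^{T-1}$, uniformly in $\alpha\in\mathbb R$.*

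At $\delta=0$ we have $m_\delta(y)=y_T-y_{T-1}$, and the Theorem expresses the geometric convergence of a Markov chain to equilibrium. The weights preserve this order when the chain is not homogeneous.

Suppose, for example, that $T\ge3$ and that the only covariate is the last-period dummy. Let $n_{ijk}$ count the subjects whose last three responses are $(i,j,k)$. Setting the sample mean of $m_\delta$ to zero gives $n_{001}e^{-\beta}+n_{101}-n_{010}-n_{110}e^\beta=0$, so that
$$
\hat\beta=\log\frac{n_{101}-n_{010}+\sqrt{(n_{101}-n_{010})^2+4n_{001}n_{110}}}{2n_{110}}.\tag{3}
$$
We set $\hat\beta=0$ if $n_{001}n_{110}=0$. The cell probabilities are bounded away from zero, so (3) is stable and the slope of the population equation is bounded away from zero. By Theorem 3 the asymptotic bias is $O(|\gamma|^{T-1})$, which by Theorem 2 is the best possible order.

### 4.2 Rate-optimal estimators

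**Theorem 4.** *Assume (A1)–(A3) and $T\ge4$. There is $r_0>0$, depending only on $T$, $K$, $\mathcal F$ and the bound on $D$, such that the following hold when $r\le r_0$:*

* *(Risk) There is an estimator such that, for every $n$ and every $|\gamma|\le r$,*
$$\sup_{\mathcal P_\gamma}E\|\hat\theta-\theta\|\le C\rho_n(\gamma),\qquad \sup_{\mathcal P_\gamma}E|\hat\gamma-\gamma|\le C/\sqrt n.$$
*If there is no terminal effect, the first bound improves to $C/\sqrt n$.*
* *(Bias) There is a stable estimator with $\sup_{\mathcal P_\gamma}\|\theta^*(P)-\theta\|\le C|\gamma|^{T-1}$ for every $|\gamma|\le r$.*

Together, Theorems 2 and 4 give, for $T\ge4$ and $r\le r_0$,
$$
\inf_{\hat\theta}\ \sup_{|\gamma|\le r}\ \sup_{\mathcal P_\gamma}E\|\hat\theta-\theta\|\asymp
\begin{cases}n^{-(T-1)/(2T)}&\text{with a terminal effect},\\ n^{-1/2}&\text{otherwise}.\end{cases}
$$
The estimators of Theorem 4 are of minimum distance type, in the manner of Le Cam (1973) and Yatracos (1985). Their purpose is to show that the bounds are sharp, and we make no claim about their computational cost.

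### 4.3 Comparison with the exact moment estimators

Degeneracies of particular moment equations have been noticed before. Honoré & Weidner (2025, Sec. 2.1.3 of the December 2021 version) find a singularity at $\beta=\gamma=0$ with a linear trend and $T=3$. Kitazawa (2026, footnote 7) reports that his moment functions become linearly dependent when $\gamma$ and the last difference of the time dummies both vanish. He finds the same for a trend.

Our results separate the two designs. A linear trend has no terminal effect, so for $T\ge4$ the degeneracy can be avoided by a suitable estimator. With time dummies it cannot be avoided, whether by other moment conditions, by the moment inequalities of Dobronyi et al. (2026), or by any fixed number of further occasions. In particular, an estimator that is consistent throughout the model cannot be stable.

This is compatible with $\sqrt n$-consistency at each fixed parameter value. A similar gap between pointwise and uniform rates is known for finite mixtures (Heinrich & Kahn, 2018).

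## 5 Possible extensions

For $T=2$ and $T=3$ we prove the lower bounds, but do not claim that the risk bound is attained. The constant $r_0$ comes from a compactness argument and is not explicit. On larger parameter spaces the lower bounds remain valid, while their sharpness is not established here. It would also be of interest to find the corresponding exponents for the second-order and multinomial models outlined by Bartolucci & Nigro (2007).

## 6 Conclusions

With time dummies or a last-period treatment, some of the bias of approximate conditional inference is the price of its stability. For $T\ge4$ and weak state dependence, the smallest bias compatible with stability is of order $|\gamma|^{T-1}$, and the smallest maximum risk is of order $n^{-(T-1)/(2T)}$. The parameter $\gamma$ itself remains uniformly $\sqrt n$-estimable.

## Appendix

Put $u=e^\alpha$, $g=e^\gamma$ and $a_t=e^{\delta_t}$. For $t<T$, put $b_t=a_{t+1}$, $A_t=1+gb_tu$ and $B_t=u(1+b_tu)$. Then (2) equals $\omega(y)N_y(u)/H(u)$, where
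$$
\omega(y)=g^{y_\times}\prod_ta_t^{y_t},\qquad N_y=u^{y_T}\prod_{t<T}A_t^{1-y_t}B_t^{y_t},\qquad H=(1+g^{y_0}a_1u)\prod_{t<T}(1+b_tu)(1+gb_tu).
$$
Polynomial representations of this kind are used by Kruiniger (2020) and Dobronyi et al. (2026). Direct multiplication gives
$$
gB_t-uA_t=(g-1)u,\qquad uA_t-B_t=(g-1)b_tu^2,\qquad A_sB_t-B_sA_t=(g-1)(b_s-b_t)u^2.\tag{4}
$$

**Proof of Theorem 1.** Take $\delta=0$, so that $A_t=A$ and $B_t=B$. We first need a quantitative form of Kruiniger's result that the $N_y$ span a space of dimension $2T$.

For $1\le j\le T-1$ and $0\le i\le2j+1$, we can write $(g-1)u^i=Af_1+Bf_2$, where $f_1,f_2$ are polynomials of degree at most $2j-1$ with bounded coefficients. For $1\le i\le2j-1$, multiply the first identity in (4) by $u^{i-1}$. For $i=2j$, multiply the second by $u^{2j-2}$. The two remaining cases follow from $1=A-gu$ and $u^{2j+1}=u^{2j-1}B-u^{2j}$.

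Apply this successively with $j=T-1,\ldots,1$. For each $i\le2T-1$, it expresses $(g-1)^{T-1}u^i$ as a combination, with bounded coefficients, of the $2T$ polynomials
$$
u^kA^{T-1-s}B^s,\qquad k=0,1,\quad s=0,\ldots,T-1.
$$
These are therefore a basis of the polynomials of degree at most $2T-1$. They are exactly the $N_y$, one for each value of $(y_+,y_T)$.

Let $F_0$ be the equal mixture of the uniform distributions on the three intervals, and define
$$
z(y)=\int\Big[e^{\xi y_T}\frac{1+u}{1+e^\xi u}-1\Big]\frac{N_y}{H}\,dF_0.
$$
This depends only on $(y_+,y_T)$, and $|z(y)|\le C|\xi|$. Hence there is a linear functional $\Lambda$ with $\Lambda(N_y)=z(y)$ for all $y$, and it satisfies $|\Lambda(u^i)|\le C|\xi|/|\gamma|^{T-1}$.

The matrix with entries $\int u^{i+j}H^{-1}dF_0$, $0\le i,j\le 2T-1$, is positive definite uniformly in $|\gamma|\le1$. Inverting it gives a polynomial $\varphi$, continuous in $\xi$, such that
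$$
\int\varphi\,\frac{N_y}H\,dF_0=z(y)\quad\text{for all }y,\qquad |\varphi|\le C|\xi|/|\gamma|^{T-1}\ \text{ on the support of }F_0.
$$
Since $\kappa<1/3$, the probability measure $F_1\propto(1+\varphi)F_0$ belongs to $\mathcal F$ when $c$ is small. By construction, $P_{0,\gamma,F_1}=Q/\sum_yQ(y)$, where
$$
Q(y)=\int \frac{\omega(y)N_y}{H}\,e^{\xi y_T}\frac{1+u}{1+e^\xi u}\,dF_0.
$$

The probability $P_{\xi e_T,\gamma,F_0}(y)$ is the same integral with $u$ replaced by $g^{y_{T-1}}u$ in the last fraction. The second derivative of $\log(1+e^x)$ lies in $[0,1/4]$, so this replacement changes the logarithm of the fraction by at most $|\gamma\xi|/4$. Thus $|\log[P_{\xi e_T,\gamma,F_0}(y)/Q(y)]|\le|\gamma\xi|/4$. Summing over $y$ gives the same bound for $|\log\sum_yQ(y)|$, and the result follows. ∎

**Proof of Theorem 2.** We use the two-point method of Le Cam (1973). Let $\gamma\ne0$ and $0<\eta\le c_1|\gamma|^{T-1}$, with $c_1$ small. Let $P_1$ have $\beta=\eta\beta^\circ$ and heterogeneity $F_0$. Let $P_0$ have $\beta=0$ and, given $(X,y_0)$, the heterogeneity $F_1$ of Theorem 1 for $\xi=\eta d_T'\beta^\circ$.

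Both specifications are in $\mathcal P_\gamma$. Their likelihood ratio is $1+O(|\gamma|\eta)$, so their chi-square and Kullback–Leibler divergences are at most $C\gamma^2\eta^2$. By Pinsker's inequality, the total variation distance between $P_0^n$ and $P_1^n$ is at most $1/4$ whenever $\sqrt n|\gamma|\eta\le c_2$, for a suitable $c_2>0$.

*(Risk)* Under this condition, the triangle inequality gives
$$E_0\|\hat\beta\|+E_1\|\hat\beta-\eta\beta^\circ\|\ge3\eta/4.$$
Choosing $\eta=\min\{c_1|\gamma|^{T-1},c_2/(|\gamma|\sqrt n)\}$ gives the second term of (1). For the first term, and any $\gamma$, compare $\beta=0$ with $\beta=cn^{-1/2}\beta^\circ$, using $F_0$ in both cases. The likelihood ratio is then $1+O(cn^{-1/2})$ and the same argument applies.

*(Bias)* Take $\eta=c_1|\gamma|^{T-1}$ and $n=\lfloor c_2^2/(\gamma\eta)^2\rfloor$, which exceeds $n_0$ for small $|\gamma|$. The events $\{\|\hat\beta-\beta^*(P_j)\|\le M/\sqrt n\}$, $j=0,1$, have $P_0^n$-probability at least $3/4$ and $1/2$, so they intersect. Hence
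$$\|\beta^*(P_0)-\beta^*(P_1)\|\le2M/\sqrt n\le CM|\gamma|\eta\le\eta/2$$
for small $|\gamma|$. The true values are at distance $\eta$, so one of the two biases is at least $\eta/4$. ∎

**Proof of Theorem 3.** The first two identities in (4) can be written as
$$
(g-1)u\cdot u^{1-i}=\sum_{j=0}^1(-1)^{i+j}g^{ij}b_t^{i-1}A_t^{1-j}B_t^{j}\,u^{1-j},\qquad i=0,1.
$$
Apply this for $t=1,\ldots,T-1$, with $i=y_{t-1}$ and $j=y_t$, and put $y_T=1-y_{T-1}$. We obtain
$$
(g-1)^{T-1}u^{T-y_0}=\sum_{y:\,y_T\ne y_{T-1}}(-1)^{y_0+y_{T-1}}g^{y_\times}\Big(\prod_{t<T}a_{t+1}^{y_{t-1}-1}\Big)N_y
=\frac{(-a_2)^{y_0}}{a_2\cdots a_T}\sum_ym_\delta(y)\omega(y)N_y.
$$
Therefore
$$
E[m_\delta(y)\mid\alpha,X,y_0]=(g-1)^{T-1}\,\frac{a_2\cdots a_T}{(-a_2)^{y_0}}\,\frac{u^{T-y_0}}{H(u)}.
$$
The last ratio is bounded, because $H$ has degree $2T-1$ and all its coefficients are positive and bounded away from zero. ∎

The proof of Theorem 4 rests on a converse to Theorem 1. For two specifications $(\delta,\gamma,F)$ and $(\tilde\delta,\tilde\gamma,\tilde F)$ with the same $y_0$, write
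$$
v_0=\tilde\gamma-\gamma,\qquad v_t=\tilde\delta_t-\delta_t,\qquad \sigma=\sum_{t=0}^{T-1}|v_t|,\qquad\varepsilon=\|P_{\delta,\gamma,F}-P_{\tilde\delta,\tilde\gamma,\tilde F}\|.
$$

**Lemma 1.** *Let $T\ge4$ and let $\delta,\tilde\delta$ range over a bounded set, with $\delta_1=\tilde\delta_1$. There are $r_0,C>0$ such that, for $|\gamma|,|\tilde\gamma|\le r_0$ and $F,\tilde F\in\mathcal F$,*
$$
\text{(a)}\quad |v_T|\le C(\varepsilon+\sigma+|\gamma|^{T-1}),\qquad\qquad\text{(b)}\quad \sigma+|\gamma v_T|\le C\varepsilon.
$$

*Proof.* We prove slightly more. We allow $F$ and $\tilde F$ to be any measures of mass at most 1, provided that $\tilde F$ has mass at least a fixed $\kappa'>0$ on each of the three intervals.

*Step 1: proof of (a).* By Theorem 3, the inner products of $m_\delta$ with $P_{\delta,\gamma,F}$ and with $P_{\delta,\gamma,\tilde F}$ are $O(|\gamma|^{T-1})$. Moreover, $P_{\delta+v_Te_T,\gamma,\tilde F}$ is within $\varepsilon+C\sigma$ of $P_{\delta,\gamma,F}$. Hence
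$$
|\langle m_\delta,\,P_{\delta+v_Te_T,\gamma,\tilde F}-P_{\delta,\gamma,\tilde F}\rangle|\le C(\varepsilon+\sigma+|\gamma|^{T-1}).
$$
Changing $y_T$ from 0 to 1 increases $m_\delta$ by at least $c$. The derivative of the last transition probability with respect to its index is positive, and is at least $c$ on the three intervals. The left side is therefore at least $c|v_T|$.

*Step 2: reduction of (b) to $T=4$.* A common shift of $\delta$ can be absorbed in $F$. The four-period result thus applies without the condition $\delta_1=\tilde\delta_1$, with $v_t-v_1$ in place of $v_t$ for $t\ge1$.

For $j=0,\ldots,T-4$, restrict both distributions to $y_1=\cdots=y_j=0$ and sum over the responses after occasion $j+4$. This gives two four-period models. Their mixing measures are multiplied by the probability of the initial string, which is bounded below on the three intervals. We obtain
$$
|v_0|+|v_{j+2}-v_{j+1}|+|v_{j+3}-v_{j+1}|+|\gamma||v_{j+4}-v_{j+1}|\le C\varepsilon.
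$$
Since $v_1=0$, these inequalities imply (b). From now on $T=4$.

*Step 3: two linear relations.* Let $L$ be the space of vectors $V(y)=\Lambda(N_y)$, where $\Lambda$ is a linear functional and $N_y$ is computed at $(\delta,\gamma)$. Fix distinct $s,t\in\{1,2,3\}$ and the value $l$ of the remaining response among $y_1,y_2,y_3$. Write $V_{ijk}$ for the entry with $(y_s,y_t,y_4)=(i,j,k)$, and put $\Delta_kV=V_{01k}-V_{10k}$ and $h=b_s-b_t$.

If $U$ is the factor of $N_y$ belonging to the remaining response, (4) gives
$$
\Delta_kN=(g-1)hu^{2+k}U,\qquad gN_{110}-N_{011}=(g-1)uB_tU,\qquad N_{001}-N_{100}=(g-1)b_su^2A_tU.\tag{5}
$$
Consequently every $V\in L$ satisfies
$$
\Delta_0V+b_t\Delta_1V=h(gV_{110}-V_{011}),\tag{6}
$$
$$
(g-1)b_t\Delta_1V=h\left[(V_{001}-V_{100})/b_s+V_{011}-gV_{110}\right].\tag{7}
$$
These are moment conditions of the kind found by Kitazawa (2022) and Honoré & Weidner (2025), arranged for taking limits.

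*Step 4: linearization.* Put $\eta=\sigma+|\gamma v_4|$. If (b) fails, there is a sequence of pairs of specifications with $\gamma,\tilde\gamma\to0$, $\eta>0$ and $\varepsilon=o(\eta)$. We pass to subsequences freely. We may thus assume that $y_0$ is fixed, that $\delta$ and $\tilde\delta$ converge, and that $F$ and $\tilde F$ converge weakly as measures in $u\in[0,\infty]$.

Only configurations with $1\le y_+\le3$ are used below. For these, the integrands converge uniformly to continuous functions vanishing at $0$ and $\infty$.

The two limiting static models coincide on these configurations. Their probabilities for the configurations with $y_+=1$ are positive, and proportional to $e^{\delta_t}$ and $e^{\tilde\delta_t}$ respectively. Hence $v\to0$. In terms of the limiting quantities, define on $(0,\infty)$
$$
d\nu=\frac{d\tilde F}{\prod_{t=1}^4(1+a_tu)},\qquad w_j=\int u^jd\nu\in(0,\infty),\quad j=1,2,3.
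$$
The measure $\nu$ has at least three support points.

Let $\pi_t^j=g^jb_tu/(1+g^jb_tu)$. Apart from terms not involving $y_1,\ldots,y_4$, the derivative of the logarithm of (2) in the direction $v$ is
$$
S(y,u)=\sum_{t=1}^4v_ty_t+v_0y_\times-\sum_{t=1}^3y_t\left[v_{t+1}(\pi_t^1-\pi_t^0)+v_0\pi_t^1\right].
$$
Expand $P_{\tilde\delta,\tilde\gamma,\tilde F}$ around $(\delta,\gamma)$ and divide by $\omega$. The omitted terms contribute an element of $L$, and $(P_{\delta,\gamma,F}-P_{\delta,\gamma,\tilde F})/\omega$ also lies in $L$. The second derivatives of (2) are bounded uniformly in $\alpha$. So there is $V\in L$ with
$$
V(y)=\int S(y,u)\frac{N_y}{H}\,d\tilde F+O(\varepsilon+\|v\|^2).\tag{8}
$$

The limits obtained below from (8) have the form
$$
Z(y)=w_{y_+}\Big(\sum_{t=1}^4c_ty_t+c_0y_\times\Big)-\int u^{y_+}\Big[c_0\sum_{t=1}^3\frac{y_tb_tu}{1+b_tu}+\tau\,\frac{y_3b_3u}{(1+b_3u)^2}\Big]d\nu,\tag{9}
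$$
for real numbers $c_0,\ldots,c_4,\tau$ with $c_1=0$.

We record one calculation for later use. Suppose that the limits of $b_1,b_2,b_3$ all equal $b$, and that $\Delta_0Z+b\Delta_1Z=0$ for all $s,t,l$. For $(s,t)=(1,2)$ we have $\Delta_kZ=w_{1+k+l}[c_2+c_0(l-y_0)]$. Taking $l=0,1$ gives $c_0=c_2=0$. For $(s,t)=(2,3)$ we then have $\Delta_kZ=I_{k+l}$, where
$$
I_j=\int u^{1+j}\Big[c_3-\frac{\tau bu}{(1+bu)^2}\Big]d\nu.
$$
Under these suppositions, therefore,
$$
c_0=c_2=0,\qquad I_0+bI_1=I_1+bI_2=0.\tag{10}
$$

*Step 5: the first limit.* By (8), $V/\|v\|$ converges to a vector $Z$ of the form (9), with $\tau=0$ and $(c_0,\ldots,c_4)=\lim v/\|v\|\ne0$. This vector satisfies the limits of (6) and (7).

Suppose that the limits of $b_1,b_2,b_3$ are not all equal. For every ordered pair with $b_s\ne b_t$, relation (7) gives
$$
(Z_{100}-Z_{001})+b_s(Z_{110}-Z_{011})=0.\tag{11}
$$
Choose $s$ such that $b_s$ differs from both the others, whose indices we call $t<t'$. Let $G(y_t,y_{t'})$ be the value of $Z$ at $(y_s,y_4)=(1,0)$ minus its value at $(y_s,y_4)=(0,1)$. By (11), both $G(1,0)$ and $G(0,1)$ equal $-G(0,0)/b_s$.

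All four configurations in $G(1,0)-G(0,1)$ have $y_+=2$, so the terms of (9) that are additive in the responses cancel. What remains is $c_0w_2$ multiplied by $2$, $1$ or $-1$, according as $s=1$, $2$ or $3$. Thus $c_0=0$.

Every $s\in\{1,2,3\}$ has some $t$ with $b_t\ne b_s$, and (11) now reads $(c_s-c_4)(w_1+b_sw_2)=0$. Since $c_1=0$, all the $c_t$ vanish, which is a contradiction.

So the three limits equal some $b$, and $h\to0$ for every pair. By (6), the conclusions (10) apply. Here $I_j=c_3w_{1+j}$, so $c_3=0$ as well. This shows that $\sigma=o(|v_4|)$, and hence that $\eta$ and $\varepsilon$ are $o(|v_4|)$. Part (a) then gives $0<|v_4|\le C|\gamma|^3$. In particular, $\gamma\ne0$ and $\|v\|^2=o(\eta)$.

*Step 6: the second limit.* We can now divide (8) by $\eta$. Since $(\pi_t^1-\pi_t^0)/\gamma\to bu/(1+bu)^2$ uniformly, we get
$$
V/\eta=\lambda Y+Z+o(1),\qquad \lambda=v_4/\eta,\qquad Y(y)=y_4\int\frac{N_y}H\,d\tilde F.
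$$
Here $|\lambda|\to\infty$ and $Y(y)\to y_4w_{y_+}$. The new vector $Z$ has the form (9), with $c_4=0$, $c_t=\lim v_t/\eta$ for $t\le3$, and $\tau=\lim\gamma v_4/\eta$. By the definition of $\eta$,
$$
|c_0|+|c_2|+|c_3|+|\tau|=1.\tag{12}
$$

Fix $s,t$ and put $\zeta=\lambda h/(g-1)$, which does not depend on $l$. We have $\Delta_0Y=0$ and, by (5), $\lambda\Delta_1Y=O(\gamma^2|\zeta|)$. Dividing (7) by $(g-1)\eta$ therefore gives
$$
b\,\Delta_1Z+o(1)=\zeta\,[\,w_{1+l}/b+w_{2+l}+o(1)\,].
$$
It follows that $\zeta$ has a finite limit, and that $\Delta_1Z$ has the sign of this limit for both $l=0$ and $l=1$. It also follows that $\lambda h\to0$, so that (6) yields $\Delta_0Z+b\Delta_1Z=0$.

Hence (10) holds again. For $(s,t)=(2,3)$, the statement about signs says that $I_1I_2\ge0$. With (10), this forces $I_0=I_1=I_2=0$.

Let $q(u)=c_3(1+bu)^2-\tau bu$. As $q$ has degree at most two, the integral $\int uq(u)^2(1+bu)^{-2}d\nu$ is a linear combination of $I_0,I_1,I_2$, and so it vanishes. Thus $q$ is zero at three distinct points, and $c_3=\tau=0$. This contradicts (12) and proves (b). ∎

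**Proof of Theorem 4.** Given $(D,y_0)$, let $\mathcal M_\theta$ be the closure of $\{P_{\delta,\gamma,F}:F\in\mathcal F\}$, a compact convex set. For $\theta,\tilde\theta\in\Theta$, let $z$ be the point of smallest norm in $\mathcal M_\theta-\mathcal M_{\tilde\theta}$. Define
$$
\psi_{\theta,\tilde\theta}(D,y_0,y)=\frac{z(y)-\max_{Q\in\mathcal M_{\tilde\theta}}\langle z,Q\rangle}{\|z\|},
$$
with $\psi_{\theta,\tilde\theta}=0$ if $z=0$. Then $|\psi_{\theta,\tilde\theta}|\le2$. Whatever the heterogeneity in $\mathcal F$, the conditional mean of this function is at most 0 under $\tilde\theta$. By the projection inequality for convex sets, it is at least $\|z\|$ under $\theta$.

We next bound the empirical process indexed by these functions. The members of $\mathcal F$ are the measures $\kappa(G_1+G_2+G_3)+(1-3\kappa)G_4$, where $G_1,G_2,G_3$ are distributions on the three intervals and $G_4$ is arbitrary. By Carathéodory's theorem, each $G_j$ may be taken to have at most $2^T+1$ atoms without changing $P_{\delta,\gamma,F}$. Hence $\psi$, as a function of all its arguments and parameters, is first-order definable in the real field with exponentiation.

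We use three known results:

1. The real field with exponentiation is o-minimal (Wilkie, 1996).
2. A definable family of sets in an o-minimal structure has finite Vapnik–Chervonenkis dimension (Laskowski, 1992).
3. For a uniformly bounded class of functions whose subgraphs have finite Vapnik–Chervonenkis dimension, the expected supremum of $|P_n\psi-P\psi|$ is at most $C/\sqrt n$ for every $P$ (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1).

Here $P_n$ is the empirical distribution and $P\psi$ is the expectation of $\psi$ under $P$. Thus $W_n=\sup_{\theta,\tilde\theta}|(P_n-P)\psi_{\theta,\tilde\theta}|$ satisfies $EW_n\le C/\sqrt n$.

Let $R(\tilde\theta,P)=\sup_{\vartheta\in\Theta}P\psi_{\vartheta,\tilde\theta}\ge0$, so that $|R(\tilde\theta,P_n)-R(\tilde\theta,P)|\le W_n$. If $P$ belongs to the model with parameter $\theta$, then $R(\theta,P)=0$ and $R(\tilde\theta,P)\ge E\|z\|$.

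Taking the infimum over $F$ and $\tilde F$ shows that Lemma 1 holds with $\varepsilon=\|z\|$. Averaging it over $(X,y_0)$, and writing $R=R(\tilde\theta,P)$, gives
$$
|\tilde\gamma-\gamma|+\sum_{t<T}E|d_t'(\tilde\beta-\beta)|\le CR,\qquad
\|\tilde\theta-\theta\|\le C\Big[R+\min\Big\{|\gamma|^{T-1},\frac R{|\gamma|}\Big\}\Big].\tag{13}
$$
The minimum is 0 when $\gamma=0$. The second inequality uses the fact that $\sum_{t\le T}E|d_t'\beta|$ is a norm, by (A1).

*(Risk)* Let $\hat\theta$ minimize $R(\cdot,P_n)$ over $\Theta$ up to an error $n^{-1/2}$. It can be chosen definably, and hence measurably. Then $R(\hat\theta,P)\le2W_n+n^{-1/2}$, and both stated bounds follow from (13) and Jensen's inequality. If there is no terminal effect, $\sum_{t<T}E|d_t'\beta|$ is already a norm, and the first inequality in (13) gives the rate $n^{-1/2}$.

*(Bias)* The first inequality in (13) gives $|\gamma|^{T-1}\le|\tilde\gamma|^{T-1}+CR$. Hence $\|\tilde\theta-\theta\|\le C_0[R(\tilde\theta,P)+|\tilde\gamma|^{T-1}]$ for some constant $C_0$. For each coordinate $j$, define
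$$
\theta_j^*(P)=\inf_{\tilde\theta\in\Theta}\left\{\tilde\theta_j+C_0R(\tilde\theta,P)+C_0|\tilde\gamma|^{T-1}\right\}.
$$
The preceding inequality gives $\theta_j^*(P)\ge\theta_j$, and the choice $\tilde\theta=\theta$ gives $\theta_j^*(P)\le\theta_j+C_0|\gamma|^{T-1}$. Finally, $|\theta_j^*(P_n)-\theta_j^*(P)|\le C_0W_n$, so the estimator $\theta^*(P_n)$ is stable by Markov's inequality. ∎
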